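# A SHORT CONVERGENCE PROOF FOR THE NONLINEAR PROXIMAL POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a maximal monotone map on a real Hilbert space. Luque's nonlinear proximal point algorithm seeks a zero of $T$ using a map $S$ that preserves directions and tends to zero at the origin. With parameters bounded away from zero and errors obeying a summable criterion of order $r\ge1$, its iterates are bounded if and only if $T$ has a zero, and then they converge weakly to one. If in addition $S$ and $T^{-1}$ obey power growth bounds near zero, with exponents $s,t$ and $st\ge1$, the distance to the solution set tends to zero at least linearly, and with order at least $\min\{r,st\}$. We prove these results, with the original constants, from one identity. The identity is evaluated at a weighted mean of points produced by the algorithm, so that no zero is needed to start the argument. This eliminates the truncation of $T$, and with it the sum and surjectivity theorems for maximal monotone maps. The rates then take three inequalities.

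**Key words.** monotone maps, proximal point algorithm, weak convergence, order of convergence

**Classifications.** AMS 47H05, 47J25, 65K10, 90C25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $(\cdot,\cdot)$ is its inner product and $|\cdot|$ its norm. A map $T:H\to2^H$ is monotone if $(w-w',y-y')\ge0$ whenever $w\in Ty$ and $w'\in Ty'$. It is maximal monotone if, moreover, no pair can be added to its graph without destroying this property. We fix such a map and write $\bar Z=T^{-1}(0)$. By maximality,

$$p\in\bar Z\iff (w,y-p)\ge0\ \text{ for all } y\in H,\ w\in Ty. \tag{1.1}$$

In particular $\bar Z$ is closed. The distance from $z$ to $\bar Z$ is denoted by $d(z,\bar Z)$.

The Proximal Point Algorithm (PPA) passes from $z^k$ to an approximation of the point $x$ with $z^k-x\in c_kTx$ (Rockafellar 1976). In the Nonlinear Proximal Point Algorithm (NPA) of Luque (1986), $x$ is instead a point at which $c_kTx$ meets $S(z^k-x)$, for a direction-preserving map $S$. The main result of that paper has a global part, weak convergence to a zero (ibid., th 2.12, 2.13). It also has an asymptotic part, which gives the speed of convergence from the growth of $S$ and $T^{-1}$ (ibid., th 3.1, 3.2).

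Luque's proof of the global part follows Rockafellar (1976, th 1). It shows that the steps tend to zero by comparing the iterates with a zero of $T$. When the iterates are only known to be bounded, such a zero must first be manufactured. One adds to $T$ the normal cone map of a large ball, proves the sum maximal by the theorem of Rockafellar (1970), invokes the surjectivity of maximal monotone maps with bounded domain, and checks that the iterates are also iterates for the new map. The asymptotic part is obtained from a chain of estimates involving the projections of the exact and approximate iterates onto $\bar Z$.

The closest later treatment is that of Laude and Patrinos (2024, §4.1), in finite dimensions and with $S$ the gradient of a radial function. They observe that the NPA is a PPA with implicitly defined step sizes $\gamma_k$, and they establish the quasi-Fejér property of the iterates. They refer to Rockafellar's argument for the rest of the global proof, and to Luque's theorem for the rates. The streamlined proofs now standard for the PPA (see Combettes 2024, §5) assume $\bar Z\ne\emptyset$ from the outset. Nor can one simply quote the general theorems of Rockafellar (1976) or Brézis and Lions (1978), or the ergodic theorems of Lions (1978) and Djafari Rouhani and Khatibzadeh (2008). All of these require at least $\sum\gamma_k=\infty$, which can fail for the NPA (see the example in section 2).

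Here the comparison point is the mean of the first exact iterates, weighted by the $\gamma_k$. It need not be a zero. But after summation over $k$, monotonicity gives the cross terms the same sign that a zero would give them. Thus bounded iterates have square summable steps, whatever the $\gamma_k$ may be (proposition 2.1). This single computation replaces both the usual summation argument and the whole truncation procedure. The only result we use without proof is that bounded sequences in $H$ have weakly convergent subsequences.

The inequality behind proposition 2.1 is classical. It occurs in the extension theory of monotone sets (Debrunner and Flor 1964) and in the transportation formula of Burachik, Sagastizábal and Svaiter (1999). Monteiro and Svaiter (2010) use the same weighted mean to estimate ergodic residuals when a solution exists. Our contribution is to use it in place of a solution. The uniqueness of the weak cluster point is proved by the argument of Opial (1967). The estimate for an exact step goes back to Rockafellar (1976, th 2) and Luque (1984), and the errors are absorbed by the triangle inequality; for recent rate estimates for the approximate PPA, compare Rockafellar (2021).

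Section 2 proves the global part and section 3 the asymptotic part. As in the original, the theorems concern an arbitrary sequence generated by the algorithm. The solvability of each step is a separate statement (Luque 1986, prop 2.2), which is neither used nor reproved. The lower bounds and applications in that paper (th 3.3, §§4, 5) are not treated.

## 2. The Nonlinear Proximal Point Algorithm

Call $\sigma:[0,\infty)\to[0,\infty)$ a *gauge* if $\sigma(0)=0$ and $\sigma$ is continuous at $0$. The map $S:H\to2^H$ is subject to two standing assumptions.

**(S1)** If $y\in Sx$, then $y=\lambda x$ for some $\lambda>0$.

**(S2)** There are $\delta>0$ and a gauge $\sigma$ such that $|y|\le\sigma(|x|)$ whenever $y\in Sx$ and $|x|\le\delta$.

Luque's further assumptions on $S$ (maximal monotonicity, full domain and range, and his condition $(*)$) will not be needed.

Fix numbers $c_k$ with $\inf_kc_k>0$, numbers $\varepsilon_k\ge0$ with $\sum_k\varepsilon_k<\infty$, and $r\ge1$. A sequence $\{z^k\}_{k\ge0}$ is *generated by the NPA* if for each $k$ there is an $x^{k+1}$ such that

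$$c_kTx^{k+1}\cap S(z^k-x^{k+1})\neq\emptyset,$$

$$|z^{k+1}-x^{k+1}|\le\varepsilon_k\min\{1,|z^{k+1}-z^k|^r\}. \tag{A$_r$}$$

The algorithm is *exact* if all $\varepsilon_k=0$. The following growth condition on $T^{-1}$ is assumed only where stated.

**(G)** There are $\eta>0$ and a gauge $\tau$ such that $d(z,\bar Z)\le\tau(|w|)$ whenever $w\in Tz$ and $|w|\le\eta$.

Put $u^k=z^k-x^{k+1}$, and choose $v^k\in Tx^{k+1}$ with $c_kv^k\in Su^k$. By (S1), $u^k=\gamma_kv^k$ for some $\gamma_k>0$. Expanding the square of $z^k-p=(x^{k+1}-p)+u^k$ gives, for every $p\in H$,

$$|z^k-p|^2=|x^{k+1}-p|^2+|u^k|^2+2\gamma_k(v^k,x^{k+1}-p). \tag{2.1}$$

We shall use this identity twice, first with $p$ a weighted mean and then with $p$ a zero.

**Proposition 2.1.** *If a sequence $\{z^k\}$ generated by the NPA is bounded, then $\sum_k|u^k|^2<\infty$.*

*Proof.* By (A$_r$), the points $z^k$ and $x^{k+1}$ together form a bounded set. Let $D$ be its diameter. Fix $n$, let $j,k$ range over $0,\dots,n$, and set

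$$\Gamma=\sum_j\gamma_j,\qquad p=\Gamma^{-1}\sum_j\gamma_jx^{j+1}.$$

Pairing the terms $(j,k)$ and $(k,j)$ and using the monotonicity of $T$, we get

$$
\begin{aligned}
\Gamma\sum_k\gamma_k(v^k,x^{k+1}-p)&=\sum_{j,k}\gamma_j\gamma_k(v^k,x^{k+1}-x^{j+1})\\
&=\sum_{j<k}\gamma_j\gamma_k(v^k-v^j,x^{k+1}-x^{j+1})\ \ge\ 0 .
\end{aligned}
$$

Hence the last terms of (2.1) may be dropped after summation:

$$\sum_{k=0}^n|u^k|^2\le|z^0-p|^2+\sum_{k=1}^n\big(|z^k-p|^2-|x^k-p|^2\big)\le D^2+2D\sum_{k=0}^\infty\varepsilon_k .$$

The second inequality holds because $|z^k-x^k|\le\varepsilon_{k-1}$, and because the convex combination $p$ lies within $D$ of every $z^k$ and $x^k$. The bound does not depend on $n$. QED

**Theorem 2.2.** *Under the standing assumptions, a sequence $\{z^k\}$ generated by the NPA is bounded if and only if $\bar Z\ne\emptyset$. In that case $u^k\to0$, $v^k\to0$, and $\{z^k\}$ converges weakly to a point of $\bar Z$. If (G) holds as well, then $d(z^k,\bar Z)\to0$.*

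*Proof.* If $p\in\bar Z$, the last term of (2.1) is nonnegative, so

$$|x^{k+1}-p|^2+|u^k|^2\le|z^k-p|^2. \tag{2.2}$$

By (A$_r$), $|z^{k+1}-p|\le|z^k-p|+\varepsilon_k$. Thus $|z^k-p|+\sum_{j\ge k}\varepsilon_j$ is nonincreasing, and $|z^k-p|$ converges. In particular $\{z^k\}$ is bounded.

Conversely, let $\{z^k\}$ be bounded. Then $u^k\to0$ by proposition 2.1, and (S2) gives $|v^k|\le\sigma(|u^k|)/c_k$ for large $k$, so $v^k\to0$. Let $p$ be the weak limit of a subsequence of $\{z^k\}$. Along that subsequence $x^{k+1}=z^k-u^k$ also tends weakly to $p$. For $w\in Ty$, passing to the limit in $(w-v^k,y-x^{k+1})\ge0$ gives $(w,y-p)\ge0$. By (1.1), $p\in\bar Z$, and so $\bar Z\neq\emptyset$.

If $p$ and $q$ are two such limits, both lie in $\bar Z$, so the sequence

$$2(z^k,q-p)=|z^k-p|^2-|z^k-q|^2+|q|^2-|p|^2$$

converges. Its limit equals both $2(p,q-p)$ and $2(q,q-p)$, whence $p=q$. The whole bounded sequence $\{z^k\}$ therefore converges weakly to $p$.

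Finally, under (G), $d(z^{k+1},\bar Z)\le\varepsilon_k+\tau(|v^k|)$ for large $k$, and the right side tends to zero. QED

It matters that nothing was asked of the numbers $\gamma_k$ beyond positivity.

**Example.** Take $H=\mathbb R$, $Tx=Sx=|x|^{1/2}\operatorname{sgn}x$, $c_k=1$ and $z^0=1$. The exact algorithm gives $z^k=2^{-k}$ and $\gamma_k=2^{-(k+1)/2}$, so $\sum\gamma_k<\infty$. These maps satisfy all of Luque's assumptions, and theorem 3.1 below applies with $s=1/2$, $t=2$.

## 3. Asymptotic convergence

Suppose $\bar Z\ne\emptyset$ and write $d_k=d(z^k,\bar Z)$. Statements about ratios presuppose that no $d_k$ vanishes. Convergence is superlinear if $d_{k+1}/d_k\to0$, and it has (Q-) order at least $\alpha$ if $\limsup_k d_{k+1}/d_k^\alpha<\infty$.

**Theorem 3.1.** *Let $\{z^k\}$ be generated by the NPA under the standing assumptions, with $\bar Z\ne\emptyset$. Suppose that (S2) and (G) hold with $\sigma(\rho)=b\rho^s$ and $\tau(\rho)=a\rho^t$, where $a\ge0$, $b,s,t>0$ and $st\ge1$. Put $\kappa_k=a(b/c_k)^t$. Then $d_k\to0$, and for all large $k$*

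$$d_{k+1}\le\kappa_kd_k^{\,st}+\varepsilon_k(2d_k)^r. \tag{3.1}$$

*Moreover:*

*(1) The order of convergence is at least $\min\{r,st\}$, and at least $st$ for the exact algorithm.*

*(2) If $st>1$, the convergence is superlinear, even when $r=1$.*

*(3) If $st=1$ and $\underline c=\liminf_kc_k$, then*

$$\limsup_{k\to\infty}\frac{d_{k+1}}{d_k}\le\frac{a}{\big(a^2+(\underline c/b)^{2t}\big)^{1/2}}<1 .$$

*The bound is read as $0$ when $\underline c=\infty$, in which case the convergence is superlinear.*

*Proof.* Put $e_k=d(x^{k+1},\bar Z)$. In (2.2), bound $|x^{k+1}-p|$ below by $e_k$ and take the infimum over $p\in\bar Z$. For every $k$ this gives

$$e_k^2+|u^k|^2\le d_k^2. \tag{3.2}$$

By theorem 2.2, $d_k\to0$, and for large $k$ we have $|u^k|\le\delta$, $|v^k|\le\eta$ and $\varepsilon_k\le\frac12$. For such $k$, (G) and (S2) give

$$e_k\le a|v^k|^t\le\kappa_k|u^k|^{st}. \tag{3.3}$$

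Let $h=|z^{k+1}-z^k|$. Since $\min\{1,h^r\}\le h$, criterion (A$_r$) yields $h\le|u^k|+h/2$, so $h\le2|u^k|\le2d_k$. Using (A$_r$) once more,

$$d_{k+1}\le e_k+|z^{k+1}-x^{k+1}|\le e_k+\varepsilon_k(2d_k)^r. \tag{3.4}$$

As $|u^k|\le d_k$, inequalities (3.3) and (3.4) prove (3.1). Parts (1) and (2) follow from (3.1), because $\{\kappa_k\}$ is bounded, $d_k\to0$ and $\varepsilon_k\to0$.

If $st=1$, then (3.3) and (3.2) give $(1+\kappa_k^2)e_k^2\le\kappa_k^2(|u^k|^2+e_k^2)\le\kappa_k^2d_k^2$. Hence (3.4) becomes

$$\frac{d_{k+1}}{d_k}\le\frac{\kappa_k}{(1+\kappa_k^2)^{1/2}}+2^r\varepsilon_kd_k^{\,r-1}.$$

The last term tends to zero. The first is a continuous increasing function of $\kappa_k$, and $\limsup_k\kappa_k=a(b/\underline c)^t$. This proves (3). QED

Finite convergence is the case $a=0$.

**Theorem 3.2.** *Let $\{z^k\}$ be generated by the NPA under the standing assumptions, with $\bar Z\ne\emptyset$ and $\sigma(\rho)=b\rho^s$, where $b,s>0$. Suppose that (G) holds with $\tau=0$. Then $d_k\to0$ superlinearly and with order at least $r$. The exact algorithm reaches $\bar Z$ in finitely many steps, and it does so in one step if $d_0\le\delta$ and $c_0\ge bd_0^{\,s}/\eta$.*

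*Proof.* Theorem 3.1 with $a=0$ and $t=1/s$ gives $d_k\to0$, and $d_{k+1}\le\varepsilon_k(2d_k)^r$ for large $k$. Since $\bar Z$ is closed, this proves everything except the one-step assertion. For that, (3.2) gives $|u^0|\le d_0\le\delta$. By (S2), $|v^0|\le bd_0^{\,s}/c_0\le\eta$, and (G) places $z^1=x^1$ in $\bar Z$. QED
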